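# How Many Infected Nodes Are Hidden? Estimating the Size of an Infection with Limited Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an infection spreads in a network, often only some infected nodes reveal their state, and the probability $q$ that a node does so is unknown. We ask whether the number $N$ of infected nodes can be estimated from one snapshot of a Susceptible-Infected process, without knowing $q$, the source, the elapsed time or the infection probability. We show that it can, using only the fact that the infected set is connected. On networks of maximum degree $\Delta\ge3$, with $q$ bounded away from one, the minimax relative error has order $\min\{1,(Nq^{\Delta+1})^{-1/(2\Delta)}\}$. It is attained by an estimator that only counts the observed neighbors of each observed node. For fixed $q$, consistent estimation is possible if and only if $\Delta=o(\log N)$. On trees of bounded degree, the error improves to $O((Nq^2)^{-1/2})$.

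## I. Introduction

A rumor is visible only through the users who post it publicly, and a disease only through the cases that are reported. Luo, Tay and Leng [1] model this by a Susceptible-Infected (SI) process in which each infected node is *explicit* with some probability and otherwise looks uninfected. They show that on a tree, a Jordan center of the explicit nodes is the source of a most likely infection path. That path infects only the nodes needed to join the source to the explicit nodes, so it omits every other hidden infection.

In this paper, we ask how many infected nodes are hidden. If the explicit probability $q$ is known, it suffices to divide the number of explicit nodes by $q$. Usually $q$ is unknown, and the count then determines only the product $Nq$.

The network supplies one more piece of information: the infected set is connected. Randomly thinning a large connected set of bounded degree produces isolated nodes. We can therefore try to undo the thinning, by larger and larger amounts, until the estimated number of isolated nodes reaches zero. We show that this recovers $q$ and $N$, and that its worst-case accuracy is optimal.

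### A. Related Works

Source estimation from a complete snapshot was studied in [2], and from a partial snapshot in [1], [3]. These works do not estimate the size of the infection.

Missing infections have been treated by fitting a parametric cascade model [4] and by minimum description length [5]. Hall [6] infers the size of an infected population from sampled transmission links, treating all transmission forests as equally likely. The reference [7] estimates the size of a stochastic block model from a sample whose full degrees are observed. The reference [8] estimates an unknown sampling rate in a random graph model when the size of the full graph is given. We assume no random model for the network or for the infected set.

The closest work concerns induced subgraphs sampled at a *known* rate. Frank [9], [10] gave unbiased estimators of component counts and degree counts; see also [11]. Klusowski and Wu [12] found the minimax error for the number of components of a chordal graph. Our statistic is an alternating sum of the kind used in these papers, and our lower bound, like that of [12], matches low-order statistics. In our problem the rate is unknown and cycles are unrestricted. The competing infected sets must also be connected subsets of one known, labeled network.

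Inverse thinning has been studied for point processes [13], and identifying an unknown proportion through an extremality condition is familiar from mixture models [14]. Our lower bound adapts Shearer's construction of a random set from its inclusion probabilities [15], [16], and uses the induction behind the Lovász local lemma [17]. We are not aware of an earlier result that identifies the size from connectivity on general networks, or that gives the rate below.

### B. Our Contributions

1. For trees, we give an elementary estimator with relative error $O(\sqrt{\Delta/(Nq^2)})$.
2. For general networks, we give an estimator with relative error $O((Nq^{\Delta+1})^{-1/(2\Delta)})$ for every infection path. The constant does not depend on $\Delta$.
3. We prove a lower bound that matches in both $N$ and $q$, for every $\Delta\ge3$. The expected number of explicit nodes must therefore be of larger order than $N^{\Delta/(\Delta+1)}$ for consistent estimation, and this is also sufficient.
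4. For fixed $q$, we show that consistent estimation is possible exactly when $\Delta=o(\log N)$.

Section II formulates the problem. Sections III and IV treat trees and general networks. Section V proves the lower bounds, and Section VI concludes.

## II. Problem Formulation

### A. Infection Spreading Model

Let $G=(V,E)$ be a known undirected graph with degrees at most $\Delta$, where $\Delta\ge2$. We use the SI model of [1]. One node is infected at time zero. In each slot, every uninfected node with an infected neighbor becomes infected with probability $p$. An infected node is explicit with probability $q\in(0,1]$, independently of everything else. At an unknown time, the infected set is $I$, and we observe the set $V_e\subseteq I$ of explicit nodes.

The model of [1] allows node-dependent probabilities $q_u$. Some restriction is needed for our question, since infected nodes with $q_u=0$ leave no trace. We take a common value $q$.

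The set $I$ is finite and connected. Conversely, every finite connected set occurs with positive probability, for a suitable source and time. We seek guarantees for every infection path, so we condition on $I$ and treat it as an arbitrary connected set.

### B. Size Estimators and Minimax Error

An *instance* is a triple $(G,I,q')$, where $q'$ is the explicit probability. Let $\mathcal C(N,q,\Delta)$ be the class of instances in which $G$ has degrees at most $\Delta$, the set $I$ is connected, and
$$N\le|I|\le3N,\qquad q\le q'\le\min\{1,2q\}.$$
The *minimax error* $\mathcal E(N,q,\Delta)$ is the infimum of all $r$ for which some estimator $\hat N$ satisfies
$$\mathbb P\big(\big|\hat N/|I|-1\big|\le r\big)\ge2/3$$
on every instance in the class. In this definition the estimator may use $G$, $N$, $q$ and $\Delta$. The estimators that we construct use neither $N$ nor $q$.

### C. Some Notations and Definitions

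1. We write $n=|V_e|$, and $\xi_u$ for the indicator that $u$ is explicit.
2. A node $u\in I$ has $d(u)$ infected neighbors and $k(u)$ explicit neighbors. The average of $d(u)$ over $I$ is $\bar d$.
3. A *star* is a set consisting of a node and all its neighbors.
4. We write $A+w$ for $A\cup\{w\}$, and we take $0^0=1$.

In Sections III and IV, $N=|I|$, and $\delta\in(0,1)$ is a failure probability. Since $n$ is binomial, Chebyshev's inequality gives
$$\mathbb P\Big(\Big|\frac n{Nq}-1\Big|>\sqrt{\frac2{\delta Nq}}\Big)\le\frac\delta2.\tag{1}$$

## III. Size Estimation for Trees

Suppose that $G$ is a tree, and let $H$ be the smallest subtree containing $V_e$. All nodes of $H$ are infected, so its interior provides a sample on which $q$ can be measured. Let $M$ be the number of nodes of degree at least two in $H$, and let $M_e$ of them be explicit.

**Lemma 1.** *Given $H$, with $|H|\ge2$, the variable $M_e$ is binomial with parameters $M$ and $q$. Moreover, $M\ge(n-2)/(\Delta-1)$.*

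*Proof.* For a subtree $h\subseteq I$, we have $H=h$ exactly when all leaves of $h$ are explicit and no node outside $h$ is explicit. This event does not involve the other nodes of $h$, which proves the first claim. Summing degrees gives $2|H|-2\le|H|-M+\Delta M$. The second claim follows because $|H|\ge n$. ∎

**Theorem 1.** *Suppose that $G$ is a tree and $\theta=\sqrt{\Delta/(\delta Nq^2)}\le1/8$. Let $\hat N=nM/M_e$, or $\hat N=n$ if $M_e=0$. Then $|\hat N/N-1|\le4\theta$ with probability at least $1-\delta$.*

*Proof.* By (1), $|n/(Nq)-1|\le\theta$ except with probability $\delta/2$. Since $Nq\ge128$, this event and Lemma 1 imply $M\ge Nq/(2\Delta)$. For any $H$ satisfying the last inequality, Lemma 1 and Chebyshev's inequality give
$$\mathbb P\big(|M_e/(Mq)-1|>2\theta\mid H\big)\le\frac1{4\theta^2Mq}\le\frac\delta2.$$
Outside the two exceptional events, $\hat N/N$ lies between $(1-\theta)/(1+2\theta)$ and $(1+\theta)/(1-2\theta)$. Both are within $4\theta$ of one. ∎

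## IV. Size Estimation for General Networks

In a network with cycles, there may be no hidden node whose infection follows from $V_e$. We therefore use connectivity statistically. For $y\ge1$, regarded as a candidate value of $1/q$, define
$$\Phi(y)=\sum_{u\in V_e}(1-y)^{k(u)}.$$
In particular, $\Phi(1)$ counts the isolated explicit nodes.

### A. Undoing the Thinning

**Lemma 2.** *We have $\mathbb E\Phi(y)=q\sum_{u\in I}(1-qy)^{d(u)}$. If $N\ge2$, then $\mathbb E\Phi(1/q)=0$, and*
$$\mathbb E\Phi(y)\ge Nq(1-qy)^{\bar d}\qquad\text{for }1\le y\le1/q.$$

*Proof.* Write $\Phi(y)=\sum_{u\in I}\xi_u\prod_{w\sim u}(1-y\xi_w)$ and use independence. Connectivity gives $d(u)\ge1$, so the mean vanishes at $1/q$. The inequality is Jensen's inequality for the convex function $d\mapsto(1-qy)^d$. ∎

Thus $1/q$ is the first zero of $\mathbb E\Phi$, whatever the infected set. To locate it, we need a uniform bound on the fluctuations.

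**Lemma 3.** *Let $D=\max_{1\le y\le1/q}|\Phi(y)-\mathbb E\Phi(y)|$. Then $\mathbb ED^2\le\sigma^2$, where*
$$\sigma=\sqrt{(1+\Delta^2)Nq}\,\big(1+q^{-1/2}\big)^\Delta.$$

*Proof.* Expand $\Phi(y)=\sum_{j=0}^\Delta(-y)^jY_j$, where $Y_j=\sum_{u\in I}\xi_u\binom{k(u)}j$. Each summand of $Y_j$ lies in $[0,\binom\Delta j]$ and has mean at most $\binom\Delta jq^{j+1}$. Two summands are independent when their nodes are more than two hops apart. At most $1+\Delta^2$ nodes lie within two hops of a given node, so
$$\operatorname{Var}Y_j\le(1+\Delta^2)N\binom\Delta j^2q^{j+1}.$$
Now $D\le\sum_jq^{-j}|Y_j-\mathbb EY_j|$. The triangle inequality in $L^2$ and the binomial theorem complete the proof. ∎

### B. The Estimator

**Algorithm 1: Size estimation by inverse thinning**

1. Input the subgraph induced by $V_e$, the degree bound $\Delta$, and $\delta$.
2. Compute $k(u)$ for each $u\in V_e$, and form $\Phi$.
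3. Set $\tau(y)=2\sqrt{(1+\Delta^2)n/\delta}\,(1+\sqrt y)^\Delta$.
4. Let $\hat y$ be the smallest $y\ge1$ with $\Phi(y)\le\tau(y)$, or $\hat y=1$ if there is none.
5. Return $\hat N=n\hat y$.

The neighbor counts take $O(\Delta n)$ time. Step 4 is a root search for one polynomial in $\sqrt y$ of degree at most $2\Delta$.

**Theorem 2.** *Suppose that $\eta=(\delta Nq^{\Delta+1})^{-1/(2\Delta)}\le1/8$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\Big|\frac{\hat N}N-1\Big|\le(7\eta)^{\Delta/\bar d}+\sqrt2\,\eta^\Delta\le8\eta.$$

*Proof.* By (1) and Lemma 3, with probability at least $1-\delta$ we have both
$$|n/(Nq)-1|\le\sqrt2\,\eta^\Delta\le\eta\qquad\text{and}\qquad D\le\sqrt{2/\delta}\,\sigma.$$
We work on this event. Since $Nq/2\le n\le2Nq$,
$$\sqrt{2/\delta}\,\sigma\le\tau(1/q)\le2\sqrt{2/\delta}\,\sigma.$$
The assumption on $\eta$ implies $N\ge2$, so Lemma 2 gives $\Phi(1/q)\le D\le\tau(1/q)$. Hence $\hat y\le1/q$.

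Put $z=1-q\hat y\ge0$. Since $\tau$ is nondecreasing, Lemma 2 also gives
$$Nqz^{\bar d}\le\Phi(\hat y)+D\le\tau(1/q)+D\le3\sqrt{2/\delta}\,\sigma.$$
Using $1+q^{-1/2}\le2q^{-1/2}$, we obtain
$$z^{\bar d}\le\sqrt{18(1+\Delta^2)}\,(2\eta)^\Delta\le(7\eta)^\Delta,$$
because $18(1+\Delta^2)\le3.5^{2\Delta}$ for $\Delta\ge2$. Finally, $\hat N/N=(1-z)\,n/(Nq)$, which proves the first inequality. The second follows from $\bar d\le\Delta$ and $7\eta<1$. ∎

The estimator adapts to the average degree of the infected set. For fixed $q$, $\Delta$ and $\delta$, its error is $O(N^{-1/(2\bar d)})$, and hence $O(N^{-1/12})$ on planar networks. The proof uses connectivity only through $d(u)\ge1$. It therefore also covers any number of sources, provided that no infected node is isolated.

## V. Lower Bounds

Algorithm 1 ignores most of the network, and its rate is slow. We now show that no estimator has a better worst-case rate. We compare a fully infected network with one in which a random set $R$ of *holes* stays uninfected and the explicit probability is slightly larger.

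### A. Reduction to Two Hypotheses

Let $P_0$ be the law of $V_e$ when $I=V$ and the explicit probability is $q$. Let $P_1$ be its law when $I=V\setminus R$ and the explicit probability is $q'=q/(1-\epsilon)$.

**Lemma 4.** *Let $G$ be connected, with degrees at most $\Delta$ and $2N\le|V|\le3N$. Let $200/N\le\epsilon\le\min\{1/4,1-q\}$. Suppose that:*

- *the events $\{u\in R\}$ are pairwise independent, each with probability $\epsilon$;*
- *$G-R$ is connected with probability at least $0.99$;*
- *the total variation distance between $P_0$ and $P_1$ is at most $0.1$.*

*Then $\mathcal E(N,q,\Delta)\ge\epsilon/5$.*

*Proof.* By Chebyshev's inequality, $|R|$ is within $\epsilon|V|/2$ of $\epsilon|V|$ except with probability $4/(\epsilon|V|)\le0.01$. So with probability at least $0.98$, the instance $(G,V\setminus R,q')$ belongs to $\mathcal C(N,q,\Delta)$ and has at most $(1-\epsilon/2)|V|$ infected nodes.

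Suppose that an estimator achieves error $\epsilon/5$ on the class. Since $(1+\epsilon/5)(1-\epsilon/2)<1-\epsilon/5$, the event $\{\hat N\ge(1-\epsilon/5)|V|\}$ has probability at most $1-0.98\cdot2/3<0.35$ under $P_1$. It has probability at least $2/3$ under $P_0$. This contradicts the bound on total variation. ∎

Independent holes would give $P_1=P_0$, but they isolate a node once $N\epsilon^\Delta$ is large. We instead construct holes that never disconnect the network, although any $\Delta$ of the events $\{u\in R\}$ are exactly independent.

### B. The Network and the Holes

Fix $\Delta\ge3$ and put $b=4\Delta$. Since $b$ is even, the edges of the complete graph on $\{1,\dots,b\}$ split into perfect matchings $\pi_0,\dots,\pi_{b-2}$.

**Definition 1.** Let $L\ge4b$ be a multiple of $b-1$. The *ring network* has nodes $(i,a)$, with *column* $i\in\mathbb Z_L$ and *rail* $a\in\{1,\dots,b\}$. Each node $(i,a)$ is joined to $(i\pm1,a)$. Within column $i$, nodes are joined by *rungs* according to the matchings with indices
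$$(\Delta-2)i+j\pmod{b-1},\qquad0\le j<\Delta-2.$$
A *window* is the set of nodes in $b$ consecutive columns.

This network is connected and $\Delta$-regular, and has the following properties.

- **(G1)** The rungs at three consecutive nodes of a rail lead to $3(\Delta-2)$ distinct rails. This holds because $3(\Delta-2)\le b-1$.
- **(G2)** Within any $b-1$ consecutive columns, every two rails are joined by a rung.
- **(G3)** A star has $\Delta+1$ nodes and occupies three consecutive columns. It meets $\Delta-1$ rails, only one of them more than once.
- **(G4)** Two distinct stars share at most $\Delta-1$ nodes.

For (G4), if the centers are in the same column, all shared nodes lie in that column, where a star has $\Delta-1$ nodes. Otherwise the stars share at most two columns, and at most one node in each.

**Definition 2.** A set $F\subseteq V$ is *sparse* if its intersection with every window either has at most $\Delta$ nodes or is a star. A star is *full* for $A\subseteq V$ if at least $\Delta$ of its nodes belong to $A$. Let $s(A)$ be the number of full stars, and let $\bar A$ be the union of $A$ with them. For $0<\epsilon<1$, define
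$$m(A)=\begin{cases}\epsilon^{|\bar A|-s(A)},&\text{if }\bar A\text{ is sparse},\\0,&\text{otherwise}.\end{cases}$$

We will realize $m(A)$ as the probability that all nodes of $A$ are holes. Under this rule, $\Delta$ holes in a star force its last node to be a hole, so no infected node can be surrounded.

Let $\Gamma(w)$ be the set of nodes at most $b+3$ columns from $w$, and let $K=|\Gamma(w)|=b(2b+7)$. The next three lemmas are proved in Appendices A, B and C.

**Lemma 5.** *The function $m$ has the following properties.*

*(a) If $|A|\le\Delta$, then $m(A)=\epsilon^{|A|}$.*

*(b) For every $A$, $m(A)\le\epsilon^{|A|\Delta/(\Delta+1)}$.*

*(c) For every $A$ and $w$, $m(A+w)=c_w(A)m(A)$, where $c_w(A)$ depends only on $A\cap\Gamma(w)$. Here $c_w(A)=1$ if $w\in\bar A$, and $c_w(A)\in\{0,\epsilon\}$ otherwise.*

**Lemma 6.** *If $\epsilon\le1/(4K)$, there is a random set $R$ with $\mathbb P(A\subseteq R)=m(A)$ for all $A\subseteq V$. With probability one, $R$ is sparse and $\bar R=R$.*

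**Lemma 7.** *If $F$ is sparse and $\bar F=F$, then $G-F$ is nonempty and connected.*

### C. The Minimax Error

We next show that these holes are hard to detect.

**Lemma 8.** *Let $R$ be as in Lemma 6, with $\epsilon\le1-q$. Put*
$$\lambda=\frac q{(1-q)(1-\epsilon)^2},\qquad\beta=4K^2\lambda\,\epsilon^{2\Delta/(\Delta+1)}.$$
*If $\beta\le1/2$, then $1+\chi^2(P_1\|P_0)\le\exp(2|V|\beta^{\Delta+1})$.*

*Proof.* The functions $\prod_{u\in A}(\xi_u-q)/\sqrt{q(1-q)}$, for $A\subseteq V$, form an orthonormal basis under $P_0$. Let $r_u$ be the indicator that $u\in R$. Under $P_1$, the $\xi_u$ are independent given $R$, and $\mathbb E[\xi_u-q\mid R]=-q'(r_u-\epsilon)$. Parseval's identity therefore gives
$$1+\chi^2(P_1\|P_0)=\sum_{A\subseteq V}\lambda^{|A|}\mu(A)^2,$$
where
$$\mu(A)=\mathbb E\prod_{u\in A}(r_u-\epsilon)=\sum_{A'\subseteq A}(-\epsilon)^{|A\setminus A'|}m(A').$$
By Lemma 5(a), $\mu(A)=0$ for $1\le|A|\le\Delta$. By Lemma 5(b), $|\mu(A)|\le2^{|A|}\epsilon^{|A|\Delta/(\Delta+1)}$.

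Call $w$ and $w'$ *linked* if $w'\in\Gamma(w)$. A *cluster* is a nonempty set that is connected under this relation. If no node of $A$ is linked to a node of $A'$, then adding the nodes of $A'$ one at a time in Lemma 5(c) gives $m(A\cup A')=m(A)m(A')$. It follows that $\mu(A)$ factors over the maximal clusters of $A$. Hence
$$1+\chi^2(P_1\|P_0)\le\prod_C\big(1+\lambda^{|C|}\mu(C)^2\big)\le\exp\Big(\sum_C\lambda^{|C|}\mu(C)^2\Big),$$
where $C$ ranges over all clusters.

A cluster of size $j$ is the range of a walk with $2(j-1)$ linked steps, so there are at most $|V|K^{2j}$ such clusters. The last sum is thus at most $|V|\sum_{j\ge\Delta+1}\beta^j\le2|V|\beta^{\Delta+1}$. ∎

We can now determine the minimax error.

**Theorem 3.** *Fix $\Delta\ge3$ and $q_1\in(0,1)$. There are constants $c>0$ and $N_0$, depending only on $\Delta$ and $q_1$, such that for all $N\ge N_0$ and $0<q\le q_1$,*
$$c\min\{1,\rho\}\le\mathcal E(N,q,\Delta)\le\min\{1,11\rho\},\qquad\rho=(Nq^{\Delta+1})^{-1/(2\Delta)}.$$
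*The upper bound holds for all $N$, $q$ and $\Delta\ge2$.*

*Proof.* The estimator $\hat N=0$ has error one. If $11\rho\le1$, apply Theorem 2 with $\delta=1/3$. Every instance in the class has $\eta\le3^{1/4}\rho\le1/8$, and $8\cdot3^{1/4}<11$. This proves the upper bound.

For the lower bound, choose $0<c_0\le\min\{1/(4K),1-q_1\}$ so small that
$$3\Big(\frac{8K^2}{1-q_1}\Big)^{\Delta+1}c_0^{2\Delta}\le\frac1{100},$$
and set $\epsilon=c_0\min\{1,\rho\}$. For large $N$, take a ring network with $2N\le|V|\le3N$, and let $R$ be given by Lemma 6.

We check the hypotheses of Lemma 4. Since $\rho\ge N^{-1/(2\Delta)}$, we have $\epsilon N\ge200$ for large $N$, uniformly in $q$. Lemma 5(a) gives pairwise independence, and Lemma 7 gives connectivity with probability one.

Finally, $\lambda\le2q/(1-q_1)$ and $Nq^{\Delta+1}\epsilon^{2\Delta}\le c_0^{2\Delta}$, so $|V|\beta^{\Delta+1}\le1/100$. In particular, $\beta\le1/2$ for large $N$. Lemma 8 gives $\chi^2\le e^{1/50}-1<0.04$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le0.1$. Lemma 4 now proves the claim with $c=c_0/5$. ∎

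### D. Networks of Growing Degree

**Theorem 4.** *Fix $q\in(0,1)$, and let $\Delta=\Delta(N)\ge2$. Then $\mathcal E(N,q,\Delta)\to0$ as $N\to\infty$ if and only if $\Delta=o(\log N)$.*

*Proof.* Sufficiency follows from the upper bound in Theorem 3, since $\rho\le q^{-1}N^{-1/(2\Delta)}$.

Conversely, suppose that $\Delta\ge\gamma\log N$ along a subsequence, for some $\gamma>0$. Arrange groups of $g=\lfloor(\gamma/3)\log N\rfloor$ nodes along a path, with $2N\le|V|\le3N$. Join any two nodes in the same or in consecutive groups. All degrees are less than $3g\le\Delta$.

Make each node a hole independently, with probability $\epsilon=\min\{1/4,1-q,e^{-12/\gamma}\}$. Then $P_1=P_0$. The graph $G-R$ is connected unless some group consists entirely of holes. For large $N$ we have $g\ge(\gamma/6)\log N$, so this exception has probability at most $3N\epsilon^g\le3/N$. By Lemma 4, the minimax error is at least $\epsilon/5$ along the subsequence, for large $N$. ∎

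### E. Scope of the Lower Bounds

Theorems 3 and 4 concern estimators that must work for every infection path. The infected sets used in their proofs also arise, with probability arbitrarily close to one, in two SI settings.

- The infection probabilities are unknown and depend on the node. Take them close to one on $I$ and close to zero elsewhere.
- The infection probability is common to all nodes, but only the subgraph induced by $V_e$ is observed. Take the subgraph induced by $I$ as the network, and let the elapsed time be large. Algorithm 1 needs no more than this observation.

The bounds do not cover the case in which $G$ is known, $p$ is common to all nodes, and the failure probability is averaged over infection paths. Theorem 2 still holds conditionally on $I$ in that case, but we do not claim that it is optimal there.

## VI. Conclusion

The number of hidden infections can be estimated from a single snapshot without knowing the explicit probability or the spreading parameters. Connectivity alone gives relative error of order $(Nq^{\Delta+1})^{-1/(2\Delta)}$, and this order is optimal on networks of maximum degree $\Delta\ge3$. Trees allow a faster rate, while logarithmic degrees can make consistent estimation impossible. It remains open to find the optimal rate for a given network, and to determine how much is gained by averaging over homogeneous SI dynamics.

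## Appendix A: Proof of Lemma 5

Subsets of sparse sets are sparse, and $A\mapsto\bar A$ is increasing. Thus $m(A)=0$ implies that $m$ vanishes on every superset of $A$.

Suppose that $\bar A$ is sparse and $S$ is full for $A$. A window containing $S$ then contains no other node of $\bar A$. Any star $S'\ne S$ that meets $S$ lies in a common window with $S$. By (G4),
$$|S'\cap\bar A|=|S'\cap S|\le\Delta-1.\tag{2}$$
In particular, full stars are pairwise disjoint whenever $\bar A$ is sparse.

*(a)* If no star is full, then $\bar A=A$, which is sparse. Otherwise $|A|=\Delta$, and by (G4) exactly one star is full. Then $\bar A$ is that star, and $m(A)=\epsilon^{(\Delta+1)-1}$.

*(b)* If $m(A)>0$, disjointness gives $s(A)\le|\bar A|/(\Delta+1)$. Hence $|\bar A|-s(A)\ge|A|\Delta/(\Delta+1)$.

*(c)* Call a window *near* $w$ if it meets one of the five columns centered at $w$. Set $c_w(A)=1$ if $w\in\bar A$. Otherwise, set $c_w(A)=\epsilon$ if $\overline{A+w}$ satisfies the sparsity condition in every window near $w$, and $c_w(A)=0$ if it does not.

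These windows extend at most $b+1$ columns from $w$. Whether a node belongs to $\bar A$ depends only on the part of $A$ within two columns of it. So $c_w(A)$ depends only on $A\cap\Gamma(w)$.

The identity in (c) is immediate if $m(A)=0$, if $w\in A$, or if $c_w(A)=0$. Assume that none of these holds.

If $w\in\bar A$, then $w$ lies in a full star $S$. By (2), no other star through $w$ is full for $A+w$. Thus $A$ and $A+w$ have the same full stars, $\overline{A+w}=\bar A$, and $m(A+w)=m(A)$.

If $w\notin\bar A$, then $\overline{A+w}$ differs from $\bar A$ only in the five columns centered at $w$. Since $c_w(A)=\epsilon$, the set $\overline{A+w}$ is sparse, and the full stars for $A+w$ are disjoint. Every newly full star contains $w$, so there is at most one.

- If there is none, $|\bar A|$ increases by one and $s$ is unchanged.
- If there is one, it has exactly $\Delta-1$ nodes in $A$ and avoids the old full stars. Then $|\bar A|$ increases by two and $s$ by one.

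In both cases, $m(A+w)=\epsilon m(A)$. ∎

## Appendix B: Proof of Lemma 6

For $F,U\subseteq V$, define
$$Z(F,U)=\sum_{A\subseteq U}(-1)^{|A|}m(F\cup A).$$
This is the intended probability that $F$ consists of holes and $U$ contains none. For $w\notin U$,
$$Z(F,U+w)=Z(F,U)-Z(F+w,U).\tag{3}$$
If $U$ contains a node $w\in\bar F$, Lemma 5(c) shows that the terms for $A$ and $A+w$ cancel. Thus
$$Z(F,U)=0\qquad\text{whenever }U\cap\bar F\ne\emptyset.\tag{4}$$

We prove the following for all $F$, by induction on $|U|$:

(i) $Z(F,U)\ge0$;

(ii) $Z(F+w,U)\le2\epsilon Z(F,U)$ for every $w\notin U\cup\bar F$.

**Basis step.** For $U=\emptyset$, these follow from $m\ge0$ and Lemma 5(c).

**Inductive step.** If $U$ meets $\bar F$, all quantities in (i) and (ii) vanish by (4). Assume that it does not. For $x\in U$, equation (3) and the induction hypothesis give
$$Z(F,U)\ge(1-2\epsilon)Z(F,U\setminus\{x\})\ge0,$$
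which proves (i).

For (ii), let $U_0=U\setminus\Gamma(w)$. Adding the at most $K$ nodes of $U\setminus U_0$ one at a time, and using (3) and the induction hypothesis, we obtain
$$Z(F+w,U)\le Z(F+w,U_0),$$
$$Z(F,U)\ge(1-2\epsilon)^KZ(F,U_0)\ge\tfrac12Z(F,U_0).$$
For $A\subseteq U_0$, Lemma 5(c) gives $c_w(F\cup A)=c_w(F)\le\epsilon$. Therefore
$$Z(F+w,U_0)=c_w(F)Z(F,U_0)\le\epsilon Z(F,U_0).$$
Combining the three displays proves (ii).

Now set $\mathbb P(R=F)=Z(F,V\setminus F)\ge0$. Möbius inversion gives $\sum_{F\supseteq A}\mathbb P(R=F)=m(A)$. Taking $A=\emptyset$ shows that this is a probability distribution. By (4), it gives no mass to sets with $\bar F\ne F$. If $F$ is not sparse, then $\mathbb P(R=F)\le m(F)=0$. ∎

## Appendix C: Proof of Lemma 7

Call the part of a rail inside a window a *segment*, and call a segment *clear* if it avoids $F$. Each window contains at most $\Delta+1<b$ nodes of $F$, so it has a clear segment.

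Take two clear segments from the same window, or from windows shifted by one column. They have at least $b-1$ columns in common. They therefore overlap or, by (G2), are joined by a rung. Hence all clear segments lie in one component $C$ of $G-F$.

Suppose that there is another component $C'$. If a window contains $u\in C'$, then $F$ meets the following rails inside that window: the rail of $u$, and every rail reached by a rung at $u$. Otherwise $u$ would belong to $C$. We consider three cases.

*Case 1: $C'$ contains three consecutive nodes of a rail.* By (G1), in a window containing them, $F$ meets at least $1+3(\Delta-2)\ge\Delta+1$ rails.

*Case 2: $C'$ contains two consecutive nodes of a rail, but Case 1 fails.* The nodes immediately before and after them belong to $F$. A window containing these four nodes has at least $2+2(\Delta-2)\ge\Delta+1$ nodes of $F$. They lie on at least $2\Delta-3\ge\Delta$ rails.

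*Case 3: every node of $C'$ has both rail neighbors in $F$.* Take $u\in C'$. Since $\bar F=F$ and $u\notin F$, some neighbor $u'$ of $u$ is outside $F$. It is joined to $u$ by a rung and belongs to $C'$. Consider a window containing the three columns centered at $u$. There, $F$ has at least two nodes on each of the rails of $u$ and $u'$, and at least one on each of $\Delta-3$ further rails.

In each case, the window contains more than $\Delta$ nodes of $F$, and by (G3) they do not form a star. This contradicts sparsity. ∎
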